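# The Price of Indexing in Finite-Horizon Bandits

Claude

*Autonomous unpublished manuscript*

> Adaptive experiments usually come with a deadline and with prior information about each alternative. The Bayes-optimal design solves a dynamic program whose size is exponential in the number of arms, and its classical substitute is the finite-horizon Gittins index policy. That policy is known to be suboptimal and is believed to be nearly optimal. We prove that its Bayesian regret is at most twice the optimal regret, for every number of arms, horizon, reward model and independent prior. The factor cannot be lowered below 1.62. It tends to one whenever the optimal regret is slowly varying in the horizon. The proof characterizes the optimal regret, within a factor of two, through the running minima of independent one-arm index processes. We also show that a discounted Gittins policy with one randomized commitment achieves the factor $e/(e-1)$, and that no discount factor or commitment time improves this constant.

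---

## 1. Introduction

A sponsor running an adaptive trial knows how many patients it will enroll. A retailer testing new products knows when the season ends. Both often have historical data from which to form a prior on each alternative, and both want to spend a fixed number of trials while losing as little as possible relative to the best alternative.

The Bayesian multi-armed bandit is the standard model of this task. With independent priors and geometric discounting it has an exact solution: score each arm separately and pull the arm with the highest score (Gittins, 1979). With a fixed horizon $T$, no such decomposition is available (Berry and Fristedt, 1985). Dynamic programming must then track the joint posterior of all $K$ arms.

The classical response is to keep the form of the discounted solution. With $s$ rounds left, an arm with unknown mean $\theta$ receives the score

$$
\nu_s=\sup_{1\le \tau\le s}\frac{\mathbb E[\tau\theta]}{\mathbb E[\tau]},
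$$

where $\tau$ ranges over stopping times of that arm's future observations. Pulling the arm with the highest score gives the *finite-horizon Gittins index policy*. Numerical studies find it very close to optimal, and this has been conjectured to hold more generally (Lattimore, 2016; Kaufmann, 2018).

Closeness should be measured in regret, and for the prior at hand. A policy that collects 99% of the optimal reward can have regret linear in $T$ when the optimum is polylogarithmic. A policy with good minimax guarantees can also be far from optimal for a particular prior. For example, Thompson sampling keeps trying new arms when there are very many of them, long after a good one has been found (Russo and Van Roy, 2022). We therefore ask whether the regret of the index policy is within a *universal constant factor* of the Bayes-optimal regret $R^*(T)$.

We show that it is. Run arm $i$ alone, and let $Y_i$ be the minimum of its score up to a uniformly random round. These variables are independent across arms. With

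$$
L(T)=T\Big(\mathbb E\max_i\theta_i-\mathbb E\max_iY_i\Big),
$$

our main result is

$$
L(T)\le R^*(T)\le R_{\mathrm{FH}}(T)\le 2L(T),
$$

where $R_{\mathrm{FH}}$ is the regret of the index policy. It assumes only that the arms are independent and their means integrable.

### 1.1. Literature Review

The score $\nu_s$ goes back to the one-armed problem of Bradt, Johnson and Karlin (1956), and Niño-Mora (2011) gives efficient algorithms for it. The closest analyses of the resulting policy are those of Lattimore (2016) and Kaufmann (2018). Lattimore proves frequentist regret bounds for Gaussian rewards with Gaussian priors. Kaufmann proves asymptotic optimality of confidence-bound rules that approximate the index, and supports the near-optimality of the index itself numerically. Lai (1987) finds the asymptotic optimal Bayesian regret for fixed $K$ and regular priors. None of these results compares the index policy with the optimum uniformly over priors, $K$ and $T$.

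A second literature gives approximation algorithms for the expected *reward*. Goel, Khanna and Null (2009) obtain a constant factor from the Gittins index. Farias and Madan (2011) obtain a factor of 8, and Guha and Munagala (2013) a factor of $2+\epsilon$. Ma (2018) and Guha (2026) treat related Markovian and pure-exploration models. These guarantees imply no multiplicative bound on regret.

Farias and Gutin (2022) bound the regret of discounted Gittins policies by comparing a fixed horizon with a geometric one. That comparison already yields some constant factor for the *discounted* policy, and Section 3 builds on it to find a sharp constant. It does not cover the finite-horizon index policy, which is not optimal for a discounted problem.

Our proof uses two classical tools from the discounted theory: the running minimum of the index, or prevailing charge, of Weber (1992), and the product formula of Whittle (1980). Kleinberg, Waggoner and Weyl (2016) use the same expected-maximum form in search problems, and Brown and Smith (2013) use Whittle's formula as a performance bound. We apply the formula with a separate horizon for each arm and control how it changes when those horizons shrink.

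### 1.2. Our Contributions

First, we bound the regret of the finite-horizon Gittins index policy (Section 2). It is within a factor $2T/(T+1)$ of optimal on every instance, and asymptotically optimal whenever $R^*$ is slowly varying. To our knowledge, no constant factor was previously known for this policy, even for Bernoulli rewards. The bound is sharp at $T=2$. The worst ratio over all horizons lies between $1.62$ and $2$, and we do not determine its exact value.

Second, we give a policy with a strictly better worst case (Section 3). It follows the Gittins index with discount factor $1-1/T$ and commits to one arm at a random time. Its factor is $e/(e-1)<1.59$, which is optimal for policies of this form.

Section 4 concludes. The proofs are in the appendices.

## 2. Bounding Regret for Bayesian Bandits

### 2.1. Problem Setup

There are $K\ge2$ arms. Arm $i$ has an integrable random mean $\theta_i$ and a sequence of observations $X_{i,1},X_{i,2},\ldots$ in a standard Borel space. The tuples $(\theta_i,X_{i,1},X_{i,2},\ldots)$ are independent across arms, and their laws are known. The $n$th pull of arm $i$ reveals $X_{i,n}$.

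In the usual Bayesian bandit, the observations are rewards that are i.i.d. given an unknown parameter, and $\theta_i$ is their mean. We do not need this restriction, so the model also covers the martingale arms of Guha and Munagala (2013).

A policy $\pi$ chooses $A_t$ from past observations and independent randomization. With $\theta^*=\max_i\theta_i$, define

$$
R_\pi(T)=\mathbb E\sum_{t=1}^T(\theta^*-\theta_{A_t}),\qquad R^*(T)=\inf_\pi R_\pi(T).
$$

The state $x_i$ of arm $i$ is its observation history, and $r(x_i)=\mathbb E[\theta_i\mid x_i]$. Under any policy, the arms remain conditionally independent given $x=(x_1,\ldots,x_K)$. We write $x_i^+$ for the random state of arm $i$ after one more pull, and $x^{+i}$ for the resulting joint state. The expected regret of that pull is

$$
g_i(x)=\mathbb E[\theta^*\mid x]-r(x_i)\ge0 .
$$

### 2.2. The Finite-Horizon Index Policy

For $s\ge1$, let

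$$
\nu_s(x_i)=\sup_{1\le\tau\le s}\frac{\mathbb E[\tau\theta_i\mid x_i]}{\mathbb E[\tau\mid x_i]},
$$

where the stopping time $\tau$ counts further pulls of arm $i$.

**Algorithm 1 (Finite-horizon Gittins index policy).** For $t=1,\ldots,T$:

1. Set $s=T-t+1$.
2. Pull an arm maximizing $\nu_s(x_i)$, with any tie-breaking rule.
3. Update the state of that arm.

### 2.3. A Two-Sided Regret Envelope

Fix an arm in state $z$ and let $z_0=z,z_1,z_2,\ldots$ be its states when it is pulled repeatedly. Let $N$ be independent and uniform on $\{0,\ldots,s-1\}$. The *score minimum* of the arm for horizon $s$ is

$$
Y_s(z)=\min_{0\le n\le N}\nu_{s-n}(z_n).
$$

Score minima of different arms are always taken to be independent. With $x^0$ the initial state, define

$$
L(T)=T\Big(\mathbb E\theta^*-\mathbb E\max_iY_T(x_i^0)\Big),\qquad
D(T)=\frac1T\sum_{t=1}^T\big(R^*(T)-R^*(t)\big).
$$

The quantity $L(T)$ depends only on one-arm distributions. The quantity $D(T)$ measures how much the optimal regret is still growing at horizons of order $T$.

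**Theorem 1 (Two-sided regret envelope).** *For every instance and every $T\ge1$, the following bounds hold.*

1. ***Multiplicative bound.***
$$
L(T)\le R^*(T)\le R_{\mathrm{FH}}(T)\le\frac{2T}{T+1}\,L(T).
$$
2. ***Additive bound.***
$$
R^*(T)-D(T)\le L(T),\qquad R_{\mathrm{FH}}(T)\le R^*(T)+6D(T).
$$

By Part 1, any Bayesian regret bound for any algorithm transfers to the index policy at a cost of a factor of two. For rewards in $[0,1]$, for instance, it inherits the $O(\sqrt{KT})$ bound of Audibert and Bubeck (2009) under every independent prior. Part 2 removes the factor of two when the optimal regret grows slowly.

**Corollary 2 (Asymptotic Bayes optimality).** *Fix an instance with $R^*(T)>0$ and $R^*(T)/R^*(2T)\to1$. Then $R_{\mathrm{FH}}(T)/R^*(T)\to1$ and $L(T)/R^*(T)\to1$.*

For one-parameter exponential families, Lai (1987, Theorem 3) shows under regularity conditions on the prior that $R^*(T)\sim C(\log T)^2$ with an explicit $C$. For every independent prior to which that result applies, the exact index policy therefore attains the same constant $C$.

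### 2.4. Tightness of the Regret Envelope

Some loss is unavoidable, even when one pull reveals an arm's mean.

**Proposition 3 (Lower bound for the index policy).** *Over instances with bounded, noiseless rewards, the supremum of $R_{\mathrm{FH}}(2)/R^*(2)$ is $4/3$. For arbitrarily large $T$, there are such instances with $R_{\mathrm{FH}}(T)>1.62\,R^*(T)$.*

The construction exploits procrastination. One arm is costly to test but almost certainly optimal. In each round a weaker arm has a slightly higher score, so the policy postpones the test until it is no longer worthwhile.

### 2.5. Proof Roadmap: Reduction to Score Minima and the Regret Curve

Let $F(t)$ be the expected regret accumulated in the first $t$ rounds by Algorithm 1 run with horizon $T$. Thus $F(0)=0$ and $F(T)=R_{\mathrm{FH}}(T)$. We bound the average of this curve by $L(T)$ and then compare its endpoint with its average.

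#### 2.5.1. Score Minima with Arm-Specific Horizons

Give each arm its own horizon. For a vector $h$ of positive integers, define

$$
G(h,x)=\mathbb E[\theta^*\mid x]-\mathbb E\max_jY_{h_j}(x_j).
$$

Let $u_i$ be the $i$th unit vector and $\mathbf 1$ the all-ones vector. Then $L(T)=T\,G(T\mathbf 1,x^0)$.

**Theorem 4 (Recursion and horizon comparison).**

*(a) $0\le G(h,x)\le\min_ig_i(x)$.*

*(b) For every arm $i$,*

$$
h_i\,G(h,x)\le g_i(x)+(h_i-1)\,\mathbb E\,G(h-u_i,x^{+i}),\tag{1}
$$

*with equality if $i$ maximizes $\nu_{h_j}(x_j)$ over $j$. The last term is zero when $h_i=1$.*

*(c) If $h'\le h\le\rho h'$ coordinatewise, then $G(h,x)\le G(h',x)\le\rho\,G(h,x)$.*

Part (b) says that indexing is exactly optimal in an auxiliary problem where only the pulled arm's horizon shrinks. In the real problem all horizons shrink together. Part (c) bounds the discrepancy by a factor that does not depend on $K$.

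#### 2.5.2. The Regret Curve and Regret Synthesis

**Theorem 5 (Average and shape of the regret curve).** *The curve $F$ satisfies*

$$
\frac1T\sum_{t=1}^TF(t)\le L(T)\le R^*(T).\tag{2}
$$

*Moreover, for $0\le a<T$ and $a\le t\le T$,*

$$
F(t)\ge\frac{T-t}{T-a}\,F(a)+\frac{t-a}{T-a}\,F(T).\tag{3}
$$

Inequality (2) comes from Theorem 4. Inequality (3) holds because the index policy, from any state, does at least as well as committing to the arm with the highest posterior mean. Substituting (3) with $a=0$ into (2) gives the factor $2T/(T+1)$. Taking $a=\lfloor T/2\rfloor$ gives the additive bound.

## 3. Horizon-Calibrated Discounted Policies

The instances of Proposition 3 use the fact that the scores of idle arms change order over time. A fixed discount factor prevents this, but it can start costly exploration just before the deadline. One randomized commitment controls that cost.

### 3.1. Calibrating the Discount Factor and the Commitment Time

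Fix $\gamma\in[0,1)$ and treat an arm as revealing nothing after its $T$th pull. Set $v(z,\lambda)=\max\{r(z),\lambda\}$ at states with $T$ observations. At earlier states, set

$$
v(z,\lambda)=\max\big\{\lambda,\ (1-\gamma)r(z)+\gamma\,\mathbb E\,v(z^+,\lambda)\big\}.\tag{4}
$$

The discounted Gittins index is $\nu^\gamma(z)=\min\{\lambda:v(z,\lambda)=\lambda\}$. Let

$$
c_T=\frac1{1-(1-1/T)^T}<\frac e{e-1}.
$$

**Algorithm 2 (Gittins, then commit).**

1. Set $\gamma=1-1/T$. Draw $C\in\{0,\ldots,T-1\}$ with
$$
\mathbb P(C\ge n)=\frac{c_T}{T-n}\sum_{k=n}^{T-1}\gamma^k,\qquad 0\le n<T.
$$
2. For the first $C$ rounds, pull an arm maximizing $\nu^\gamma(x_i)$.
3. Select an arm with the highest posterior mean and pull it in all remaining rounds.

**Theorem 6 (Regret of the calibrated policy).** *For every instance and every $T$, Algorithm 2 has regret at most $c_T\,R^*(T)$.*

The constant cannot be improved by tuning.

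**Proposition 7 (Sharpness of the calibration).** *Fix $T\ge2$ and any $\gamma\in[0,1)$. Consider a policy that follows $\nu^\gamma$ until a stopping time, which may depend on the instance, and then commits to an arm with the highest posterior mean. The supremum over instances of its regret divided by $R^*(T)$ is at least $c_TT/(T+2)$.*

Proposition 7 uses an arm whose information arrives only at its $T$th pull. It is therefore a statement about the general model of Section 2.1, and we do not claim it for any fixed parametric family.

### 3.2. Computing the Policies

Suppose the posterior states of each arm up to depth $T$ are given as a finite layered graph. The one-arm value functions in (4) and (A.1) are piecewise linear in $\lambda$. Their breakpoints lie among the indices of the current state and its descendants. Backward induction therefore computes both indices with a number of arithmetic operations that is polynomial in $T$ and the graph size, and linear in $K$. A Bernoulli arm with an arbitrary prior has $O(T^2)$ states, with transition probabilities determined by the prior moments.

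## 4. Conclusion

Indexing is not optimal over a fixed horizon, but with independent priors it costs only a small constant factor in regret. The finite-horizon Gittins index loses at most a factor of two, and nothing to first order when the optimal regret is slowly varying. A discounted index with one commitment loses at most $e/(e-1)$.

We leave two questions open. One is the exact worst-case ratio of Algorithm 1. The other is how far below $e/(e-1)$ a polynomial-time policy can go for general arms.

---

# Electronic Companion

## A. One-Arm Score Minima

This appendix concerns a single arm with mean $\theta$ and current state $z$. Expectations are conditional on $z$.

### A.1. The One-Armed Problem

Suppose the arm may be abandoned at any time for a known reward $\lambda$ per round. The optimal value over $s$ rounds is

$$
V_s(z,\lambda)=\sup_{0\le\tau\le s}\mathbb E\big[\tau\theta+(s-\tau)\lambda\big].
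$$

It is convex and Lipschitz in $\lambda$. It satisfies $V_0=0$ and

$$
V_s(z,\lambda)=\max\big\{s\lambda,\ r(z)+\mathbb E\,V_{s-1}(z^+,\lambda)\big\}.\tag{A.1}
$$

We record three immediate consequences.

- By the definition of the index, $r(z)=\nu_1(z)\le\nu_2(z)\le\cdots$, and $V_s(z,\lambda)=s\lambda$ if and only if $\lambda\ge\nu_s(z)$.
- The second term in (A.1) attains the maximum for $\lambda<\nu_s(z)$. By continuity, it also does so at $\lambda=\nu_s(z)$.
- By backward induction, an optimal stopping time is
$$
\tau(\lambda)=\min\{n\ge0:\ n=s\ \text{ or }\ \nu_{s-n}(z_n)\le\lambda\}.
$$

**Lemma A.1 (Monotonicity in the horizon).** *For every $s\ge1$ and $\lambda$,*

$$
r(z)\le\frac{V_s(z,\lambda)}s\le\frac{V_{s+1}(z,\lambda)}{s+1}\le\mathbb E\max\{\theta,\lambda\}.
$$

*Proof.* The first inequality follows by taking $\tau=s$. The last follows by bounding each round's reward by $\max\{\theta,\lambda\}$.

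For the middle inequality, let $\tau=\tau(\lambda)$ and $a_n=\mathbb E[(\theta-\lambda)\mathbb 1\{\tau>n\}]$ for $0\le n<s$. Then $V_s-s\lambda=\sum_na_n$. On $\{\tau=n\}$ with $n<s$, we have $r(z_n)\le\nu_{s-n}(z_n)\le\lambda$. Hence, for $1\le n<s$,

$$
a_n-a_{n-1}=-\mathbb E\big[(r(z_n)-\lambda)\mathbb 1\{\tau=n\}\big]\ge0 .
$$

For horizon $s+1$, use the stopping time $\tau+\mathbb 1\{\tau=s\}$. This gives

$$
V_{s+1}-(s+1)\lambda\ \ge\ \sum_na_n+a_{s-1}\ \ge\ \frac{s+1}s\sum_na_n .
$$

Dividing by $s+1$ proves the claim. ∎

### A.2. The Law of the Score Minimum

**Lemma A.2 (Score-minimum identity).** *For every $\lambda$,*

$$
s\,\mathbb E\max\{Y_s(z),\lambda\}=V_s(z,\lambda).
$$

*Moreover, $Y_s(z)\le\nu_s(z)$ and $\mathbb E\,Y_s(z)=r(z)$.*

*Proof.* The event $\{Y_s(z)>y\}$ equals $\{N<\tau(y)\}$. Therefore $s\,\mathbb P(Y_s(z)>y)=\mathbb E\,\tau(y)$.

The rule $\tau(y)$ is optimal at $y$ and feasible at every $\lambda$. So $-\mathbb E\,\tau(y)$ is a subgradient at $y$ of the convex function $\lambda\mapsto V_s(z,\lambda)-s\lambda$. This function vanishes for large $\lambda$, and thus

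$$
V_s(z,\lambda)-s\lambda=\int_\lambda^\infty\mathbb E\,\tau(y)\,dy=s\,\mathbb E\,(Y_s(z)-\lambda)_+ .
$$

This is the identity. The bound $Y_s(z)\le\nu_s(z)$ holds by definition.

Finally, let $\lambda\to-\infty$. Lemma A.1 gives $V_s(z,\lambda)/s\to r(z)$, and monotone convergence gives $\mathbb E\,Y_s(z)=r(z)$. ∎

## B. Recursion and Horizon Comparison

This appendix proves Theorem 4. Write

$$
M(h,x)=\mathbb E\max_jY_{h_j}(x_j),\qquad m(x)=\mathbb E[\theta^*\mid x],
$$

so that $G=m-M$.

### B.1. Bounds and Monotonicity

Let $Z$ be integrable and independent of arm $j$ and its score minima. Conditioning on $Z$ and applying Lemmas A.1 and A.2 gives, for $s'\le s$,

$$
\mathbb E\max\{Y_{s'}(x_j),Z\}\le\mathbb E\max\{Y_s(x_j),Z\}\le\mathbb E\big[\max\{\theta_j,Z\}\mid x_j\big].
$$

Apply this to one arm at a time, with $Z$ the maximum of the other coordinates. For $h'\le h$ we obtain

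$$
M(h',x)\le M(h,x)\le m(x).
$$

Also, $M(h,x)\ge\max_j\mathbb E\,Y_{h_j}(x_j)=\max_jr(x_j)$. This proves part (a) and the first inequality of part (c).

### B.2. The One-Step Recursion

Fix $i$ and let $Z=\max_{j\ne i}Y_{h_j}(x_j)$. By Lemma A.2 and (A.1),

$$
\begin{aligned}
h_iM(h,x)&=\mathbb E\,V_{h_i}(x_i,Z)\\
&\ge r(x_i)+\mathbb E\,V_{h_i-1}(x_i^+,Z)\\
&=r(x_i)+(h_i-1)\,\mathbb E\,M(h-u_i,x^{+i}).
\end{aligned}\tag{B.1}
$$

If $i$ maximizes $\nu_{h_j}(x_j)$, then $Z\le\nu_{h_i}(x_i)$ almost surely. In that case the second term of (A.1) attains the maximum, and (B.1) is an equality.

The tower property gives

$$
h_i\,m(x)=m(x)+(h_i-1)\,\mathbb E\,m(x^{+i}).
$$

Subtracting (B.1) from this identity proves part (b).

### B.3. A Weighted-Regret Representation

Start any policy from state $x$. Let $x(t)$ be the state before round $t$, and let $N_j(t)$ count the pulls of arm $j$ in rounds $1,\ldots,t-1$. Let $\sigma_h$ be the first round in which some arm $j$ receives its $h_j$th pull. For $t\le\sigma_h$, define

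$$
w_t^h=\frac1{h_{A_t}}\prod_{j\ne A_t}\Big(1-\frac{N_j(t)}{h_j}\Big).
$$

**Lemma B.1 (Weighted regret).** *Every policy satisfies*

$$
G(h,x)\le\mathbb E\sum_{t=1}^{\sigma_h}w_t^h\,g_{A_t}(x(t)).
$$

*Equality holds for a policy that always maximizes $\nu_{h_j-N_j(t)}(x_j(t))$.*

*Proof.* Put

$$
P_t=\prod_j\Big(1-\frac{N_j(t)}{h_j}\Big),\qquad G_t=G(h-N(t),x(t)),\qquad k_t=h_{A_t}-N_{A_t}(t).
$$

For $t\le\sigma_h$, we have $w_t^h=P_t/k_t$ and $P_{t+1}=P_t(k_t-1)/k_t$. Apply (1) with horizon vector $h-N(t)$ and arm $A_t$, and multiply by $P_t/k_t$:

$$
P_tG_t\le w_t^h\,g_{A_t}(x(t))+\mathbb E\big[P_{t+1}G_{t+1}\mid\text{past},A_t\big].
$$

Equality holds for the stated policy. The last term is zero at $t=\sigma_h$, because $k_t=1$ there. Since $P_1=1$ and $\sigma_h\le\sum_jh_j$, taking expectations and summing proves the lemma. ∎

Now suppose $h'\le h\le\rho h'$, and run the policy that attains equality for $h$. Then $\sigma_{h'}\le\sigma_h$. For $t\le\sigma_{h'}$ and every $j$,

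$$
\frac1{h'_j}\le\frac\rho{h_j},\qquad 0<1-\frac{N_j(t)}{h'_j}\le1-\frac{N_j(t)}{h_j}.
$$

Hence $w_t^{h'}\le\rho\,w_t^h$. Since every $g_i$ is nonnegative, Lemma B.1 gives

$$
G(h',x)\le\mathbb E\sum_{t=1}^{\sigma_{h'}}w_t^{h'}g_{A_t}(x(t))\le\rho\,\mathbb E\sum_{t=1}^{\sigma_h}w_t^hg_{A_t}(x(t))=\rho\,G(h,x).
$$

This completes the proof of Theorem 4. ∎

## C. Finite-Horizon Regret Envelope

Write $\Gamma_s(x)=G(s\mathbf 1,x)$ for $s\ge1$, and $\Gamma_0=0$. For $s\ge2$, Theorem 4(c) with $\rho=s/(s-1)$ gives

$$
\frac{s-1}s\,\Gamma_{s-1}(x)\le G(s\mathbf 1-u_i,x)\le\Gamma_{s-1}(x).\tag{C.1}
$$

### C.1. The Average of the Regret Curve

Combine (1) with the upper bound in (C.1). For every arm $i$ and every $s\ge1$,

$$
s\,\Gamma_s(x)\le g_i(x)+(s-1)\,\mathbb E\,\Gamma_{s-1}(x^{+i}).
$$

Summing along an arbitrary policy $\pi$ gives $L(T)=T\,\Gamma_T(x^0)\le R_\pi(T)$. Hence $L(T)\le R^*(T)$.

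Now let $i$ be the arm chosen by Algorithm 1 with $s$ rounds left. Then (1) is an equality for $h=s\mathbf 1$. Multiply it by $s$ and use the lower bound in (C.1):

$$
s^2\,\Gamma_s(x)\ge s\,g_i(x)+(s-1)^2\,\mathbb E\,\Gamma_{s-1}(x^{+i}).
$$

Summing along the run gives

$$
T^2\,\Gamma_T(x^0)\ge\sum_{t=1}^T(T-t+1)\big(F(t)-F(t-1)\big)=\sum_{t=1}^TF(t).
$$

This proves (2).

### C.2. The Shape of the Regret Curve

**Lemma C.1 (Indexing dominates commitment).** *From any state $x$ with $s$ rounds left, Algorithm 1 earns expected reward at least $s\max_jr(x_j)$.*

*Proof.* We use strong induction on $s$. The case $s=0$ is trivial.

Suppose the algorithm selects arm $i$, and put $\lambda=\nu_s(x_i)$. Let $z_n$ be the state of that arm after $n$ further pulls, and set

$$
\tau=\min\{n\ge1:\ n=s\ \text{ or }\ \nu_{s-n}(z_n)\le\lambda\}.
$$

The scores of the idle arms start at or below $\lambda$ and cannot increase as the horizon shrinks. For $1\le n<\tau$, the score of arm $i$ is strictly above $\lambda$. The algorithm therefore pulls arm $i$ for the next $\tau$ rounds, whatever its tie-breaking rule.

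The rule $\tau$ pulls once and then stops optimally against $\lambda$. At $\lambda=\nu_s(x_i)$, both terms of (A.1) equal $s\lambda$. Thus

$$
\mathbb E[\tau\theta_i]=\lambda\,\mathbb E\tau .
$$

Fix an arm $j$. By induction, the expected reward after round $\tau$ is at least $s-\tau$ times the posterior mean of arm $j$ at that time.

- If $j\ne i$, the total is at least $\lambda\,\mathbb E\tau+(s-\mathbb E\tau)\,r(x_j)$. This is at least $s\,r(x_j)$, because $\lambda\ge\nu_s(x_j)\ge r(x_j)$.
- If $j=i$, the total is at least $\mathbb E[\tau\theta_i+(s-\tau)\,r(z_\tau)]=s\,r(x_i)$, by the tower property. ∎

Apply Lemma C.1 after round $t<T$. It gives

$$
F(T)-F(t)\le(T-t)\,\mathbb E\min_jg_j(x(t+1))\le(T-t)\big(F(t+1)-F(t)\big).
$$

With $H(t)=F(T)-F(t)$, this says

$$
H(t+1)\le\frac{T-t-1}{T-t}\,H(t).
$$

Iterating from $a$ gives $H(t)\le H(a)(T-t)/(T-a)$, which is (3). Theorem 5 follows. ∎

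### C.3. Regret Synthesis

*Proof of Theorem 1.* Inequality (3) with $a=0$ gives $F(t)\ge tF(T)/T$. Substituting into (2),

$$
\frac{T+1}{2T}\,F(T)\le L(T)\le R^*(T)\le F(T).
$$

This proves Part 1.

The first $t$ rounds of Algorithm 1 form a policy for horizon $t$, so $F(t)\ge R^*(t)$. Inequality (2) then gives $L(T)\ge R^*(T)-D(T)$.

It remains to bound $E=F(T)-R^*(T)$. For $T=1$, Part 1 gives $E=0$. For $T\ge2$, let $a=\lfloor T/2\rfloor$ and $\Delta(t)=R^*(T)-R^*(t)$. The function $\Delta$ is nonnegative and nonincreasing on $\{1,\ldots,T\}$.

For $t\le a$, we have $F(t)-R^*(T)\ge-\Delta(t)$. For $t>a$, inequality (3) gives

$$
F(t)-R^*(T)\ge\frac{t-a}{T-a}\,E-\frac{T-t}{T-a}\,\Delta(a).
$$

By (2), the sum of $F(t)-R^*(T)$ over $t=1,\ldots,T$ is nonpositive. Hence

$$
\frac{T-a+1}2\,E\le\sum_{t=1}^a\Delta(t)+\frac{T-a-1}2\,\Delta(a)\le\frac32\sum_{t=1}^a\Delta(t)\le\frac32\,T\,D(T),
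$$

where the second step uses $T-a-1\le a$. Since $(T-a+1)/2\ge T/4$, we obtain $E\le6D(T)$. ∎

*Proof of Corollary 2.* Fix $k\ge1$ and let $n=\lceil T/2^k\rceil$. Monotonicity of $R^*$ gives

$$
\frac{D(T)}{R^*(T)}\le2^{-k}+1-\frac{R^*(n)}{R^*(2^kn)}.
$$

By hypothesis, the last ratio tends to one as $T\to\infty$. Since $k$ is arbitrary, $D(T)=o(R^*(T))$. Both limits now follow from Theorem 1. ∎

## D. A Lower Bound for the Index Policy

This appendix proves Proposition 3. Every pull reveals the arm's mean.

Consider an arm whose mean is $-b<0$ with probability $q$ and $0$ otherwise. The best stopping rule pulls once and continues only after seeing $0$. Before its first pull, the arm's score for horizon $s$ is therefore

$$
-\frac{qb}{q+(1-q)s}.\tag{D.1}
$$

After that pull, its score equals its mean.

Fix integers $1\le n<T$ and $\epsilon\in(0,1)$. The instance has two kinds of arms.

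- One *special* arm has $q=\epsilon$ and $b=n(1+\epsilon)/\epsilon$. By (D.1), its score is strictly below $-n/s$ for every $s\ge1$.
- For each $k=n+1,\ldots,T$, *decoy* $k$ has $b=1$ and $q=q_k$, where $1/q_k=1+1/n-1/k$.

By (D.1), decoy $k$ has score exactly $-n/k$ at horizon $k$. Since $q_k$ decreases in $k$, untested decoys with larger labels have higher scores.

**The index policy.** Suppose $s>n$ rounds remain and no zero has been seen. The policy then pulls decoy $s$. Its score $-n/s$ exceeds the scores of the special arm, the other untested decoys and the failed decoys. Once a zero is seen, the policy keeps that arm. If all decoys fail, it spends the last $n$ rounds on failed decoys, because $-1\ge-n/s$ for $s\le n$.

Its expected reward is therefore $-J_T$, where

$$
J_n=n,\qquad J_s=q_s(1+J_{s-1})\quad(s>n).\tag{D.2}
$$

Since $-\epsilon\le\mathbb E\theta^*\le0$, we have $R_{\mathrm{FH}}(T)\ge J_T-\epsilon T$.

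**A better policy.** Test the special arm first. Keep it if its mean is zero, and otherwise use any decoy. This shows that $R^*(T)\le n(1+\epsilon)+\epsilon T$.

Letting $\epsilon\downarrow0$, the supremum of the regret ratio at horizon $T$ is at least $J_T/n$.

**Evaluation.** For $n=1$ and $T=2$, we have $q_2=2/3$ and $J_2=4/3$. This matches the upper bound of Theorem 1.

For the second claim, take $T=13n/5$ with $n$ a large multiple of $5$. Recursion (D.2) can be written as

$$
J_s-J_{s-1}=q_s\Big[1-\Big(1-\frac ns\Big)\frac{J_{s-1}}n\Big],\qquad q_s=1-O(1/n).
$$

Thus $J_s/n$ follows a consistent Euler scheme, with step $1/n$ in $y=s/n$, for the linear equation

$$
f'(y)=1-(1-1/y)f(y),\qquad f(1)=1.
$$

It follows that $J_T/n\to f(2.6)$, where

$$
f(y)=ye^{-y}\Big(e+\int_1^y\frac{e^z}z\,dz\Big)=ye^{-y}\Big(e+\log y+\sum_{k\ge1}\frac{y^k-1}{k\cdot k!}\Big).
$$

At $y=2.6$, the prefactor exceeds $0.1931$. The first nine terms of the series show that the bracket exceeds $8.398$. Hence $f(2.6)>1.621$. ∎

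## E. Calibration of the Discounted Policy

### E.1. The Upper Bound

We prove Theorem 6. Here $\gamma=1-1/T$.

*Step 1. The discounted product formula.* By backward induction in (4), $v(z,\cdot)$ is convex and

$$
\max\{r(z),\lambda\}\le v(z,\lambda)\le\mathbb E[\max\{\theta,\lambda\}\mid z].
$$

These bounds and (4) show that $v(z,\lambda)\to r(z)$ as $\lambda\to-\infty$, and that $v(z,\lambda)=\lambda$ for all large $\lambda$.

The right derivative of $v(z,\cdot)$ is therefore the distribution function of a variable $Y^\gamma(z)\le\nu^\gamma(z)$ that satisfies

$$
\mathbb E\max\{Y^\gamma(z),\lambda\}=v(z,\lambda).
$$

Take these variables independent across arms and set $G^\gamma(x)=m(x)-\mathbb E\max_jY^\gamma(x_j)$.

Repeat the arguments of Appendices B.1 and B.2 with (4) in place of (A.1). They give $0\le G^\gamma\le\min_ig_i$ and, during the first $T$ rounds,

$$
G^\gamma(x)\le(1-\gamma)\,g_i(x)+\gamma\,\mathbb E\,G^\gamma(x^{+i}),\tag{E.1}
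$$

with equality when $i$ maximizes $\nu^\gamma$.

*Step 2. Comparison with the optimum.* Fix any policy $\pi$. Let $d_t$ be its expected regret in round $t$, and let

$$
\eta=\mathbb E\min_ig_i(x(T+1)).
$$

For every $t\le T$, the tower property gives $\eta\le\mathbb E\,g_{A_t}(x(T+1))=d_t$. Iterating (E.1),

$$
G^\gamma(x^0)\le(1-\gamma)\sum_{t=1}^T\gamma^{t-1}d_t+\gamma^T\eta
=\eta+\frac1T\sum_{t=1}^T\gamma^{t-1}(d_t-\eta)\le\frac{R_\pi(T)}T .
$$

Let $\ell_t$ be the expected regret in round $t$ of the policy that always maximizes $\nu^\gamma$. Equality in (E.1), together with $G^\gamma\ge0$, gives

$$
\sum_{t=1}^T\gamma^{t-1}\ell_t\le T\,G^\gamma(x^0)\le R^*(T).\tag{E.2}
$$

*Step 3. Randomized commitment.* The tail probabilities in Algorithm 2 equal one at $n=0$ and are nonincreasing, so they define a distribution.

Condition on $C=n$. The committed arm has posterior mean at least that of the arm the index would select next. The expected regret is therefore at most

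$$
\sum_{t=1}^{n}\ell_t+(T-n)\,\ell_{n+1}.
$$

After averaging over $C$, the coefficient of $\ell_{n+1}$ is

$$
\begin{aligned}
\mathbb P(C>n)+(T-n)\,\mathbb P(C=n)&=(T-n)\,\mathbb P(C\ge n)-(T-n-1)\,\mathbb P(C\ge n+1)\\
&=c_T\,\gamma^n .
\end{aligned}
$$

The theorem now follows from (E.2). ∎

### E.2. Sharpness for Every Discount Factor

We prove Proposition 7. Both constructions contain a *slow* arm whose mean is $1/\epsilon$ with probability $\epsilon$ and $0$ otherwise. Its first $T-1$ observations are uninformative, and its $T$th reveals the mean.

After $n<T$ pulls, the slow arm has posterior mean $1$. By (4), its index is

$$
\frac1{1-(1-\epsilon)\gamma^{T-n}}\ \ge\ \frac1{1-(1-\epsilon)\gamma^{T}}.
$$

All other arms are revealed by one pull. If such an arm has mean $b/p$ with probability $p$ and $0$ otherwise, its initial index is $b/(1-(1-p)\gamma)$.

In each case below, for small $\epsilon$, the slow arm has both the strictly highest index and the strictly highest posterior mean in every round. A policy of the stated form therefore pulls it throughout and earns $T$.

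*Case 1: $\gamma\le1-1/T$.* Add one arm with $p=\epsilon$ and $0<b<(1-\gamma)/(1-\gamma^T)\le1$. Then $\mathbb E\theta^*=1+(1-\epsilon)b$, so the policy's regret tends to $Tb$ as $\epsilon\downarrow0$.

An alternative policy tests the added arm, keeps it on success, and otherwise pulls the slow arm. Its regret tends to $1$. Letting $b$ increase to its upper limit, the supremum of the ratio is at least

$$
\frac{T(1-\gamma)}{1-\gamma^T}=\frac{T}{\sum_{k=0}^{T-1}\gamma^k}\ge c_T .
$$

*Case 2: $\gamma>1-1/T$.* Add $K-1\ge T$ arms, each with mean $c_T$ or $0$ with equal probability. Their prior mean is $c_T/2<1$, and their index is

$$
\frac{c_T}{2-\gamma}<c_T\le\frac1{1-\gamma^T}.
$$

As $\epsilon\downarrow0$ and $K\to\infty$, we have $\mathbb E\theta^*\to1+c_T$. The policy's regret therefore tends to $c_TT$.

An alternative policy tests the added arms until one succeeds and then keeps it. It suffers at most one failure in expectation, so it earns at least $c_T(T-1)$. Its regret is at most $T+c_T$. Since $c_T<2$, the supremum of the ratio is at least $c_TT/(T+2)$. ∎
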